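\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\piL}{\hat p^{\,\mathrm{iL}}}

\begin{document}

\title{A Short Proof of the Accuracy of the\\ Improved Laplace Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marginal likelihoods can seldom be computed exactly. The improved Laplace approximation of Ruli, Sartori and Ventura corrects the Laplace formula by scalar numerical re-normalisations, and has relative error $O(n^{-3/2})$. The existing proof relies on a uniformity theorem for Laplace approximations of marginal densities and on the re-normalisation result of Tierney and Kadane. We give a short, self-contained proof that uses neither. It rests on writing an integral and its Laplace approximation as two values of one smooth even function. A few more lines improve the error to $O(n^{-2})$, which is best possible. We also make explicit a tail condition that the original statement leaves implicit, and show that it is necessary.
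\end{abstract}

\section{Background}

Posterior normalising constants and likelihoods of random effects models are integrals of the type
\[
I=\int_{\R^d}H(x)\dd x,\qquad H(x)=e^{-h(x)},
\]
where $h$ depends on a sample size $n$ and has a unique minimum $\hat x$. For fixed $d$, the Laplace formula
\[
I^{\mathrm L}=(2\pi)^{d/2}\{\det h''(\hat x)\}^{-1/2}H(\hat x)
\]
has relative error $O(n^{-1})$. This order is attained in very simple models \citep{bts}.

To do better without higher derivatives, \citet{rsv} start from the identity $I=H(\hat x)/p(\hat x)$, where $p=H/I$; see also \citet{chib}. They factor $p$ into $d$ scalar conditional densities, apply Laplace's method to each, and re-normalise each numerically. The product at the mode, $\piL(\hat x)$, gives the improved approximation $I^{\mathrm{iL}}=H(\hat x)/\piL(\hat x)$. Their Theorem~2.1 states that the relative error is $O(n^{-3/2})$ under the regularity conditions of \citet{ktk}.

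Their proof, the only one we know, takes its analysis from two earlier results and applies both to the marginal densities of $(x_1,\ldots,x_q)$, $q<d$. The first is Theorem~6 of \citet{ktk}, on the uniformity of the Laplace error. It builds on the Laplace expansion, whose justification treats three regions of integration separately \citep[see][Theorem~2.2.13]{kv}. The second is the result of \citet{tk} that re-normalisation removes the $n^{-1}$ term of the expansion. This requires control of how the coefficient of that term varies near the mode, a point discussed by \citet{dr}. For marginal approximations with growing $d$, see \citet{tr}.

In this paper we prove the theorem from Taylor's formula, the implicit function theorem and differentiation under the integral sign. We show directly that the ratio of a conditional integral to its Laplace approximation has derivative $O(n^{-1})$. Re-normalisation averages this ratio over distances of order $n^{-1/2}$, and the error $O(n^{-3/2})$ follows. The derivative bound comes from a symmetry, so no coefficient of the Laplace expansion is needed.

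The principle that a slowly varying error is removed by re-normalisation is due to \citet{tk}. It is also classical to regard a rescaled Laplace integral as a smooth function of the small parameter \citep[see, e.g.,][Chap.~2]{etingof}, and to discard odd orders by symmetry \citep[see, e.g.,][]{kirwin}. The cut-off at the end of our proof is a standard device. Our contribution is to use smoothness jointly in the small parameter and the conditioning variable, which replaces both of the results quoted above.

Section~2 contains the theorem and its proof. Section~3 gives two examples which show that the statement is sharp, and Section~4 is a brief discussion.

\section{Accuracy of the improved Laplace approximation}

After a translation and a rescaling of $H$, we may take $\hat x=0$ and $h(0)=0$. Put $g=h/n$, which may depend on $n$. For $1\le q\le d$, let $k=d-q$ and
\[
f(t,z)=g(0,\ldots,0,t,z),\qquad t\in\R,\ z\in\R^k .
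\]
Let $z_t$ minimise $f(t,\cdot)$, and put $\phi(t)=f(t,z_t)$. Subscripts on $f$ and $g$ denote partial derivatives. The integral over $z$ and its Laplace approximation are
\[
M_q(t)=\int_{\R^k}e^{-nf(t,z)}\dd z,\qquad
L_q(t)=\frac{(2\pi/n)^{k/2}\,e^{-n\phi(t)}}{\{\det f_{zz}(t,z_t)\}^{1/2}} .
\]
For $q=d$ there is no $z$, so that $\phi=f$ and $M_d=L_d=e^{-nf}$.

With the first $q-1$ coordinates at the mode, the conditional density of the $q$th is proportional to $M_q$. Scheme~1 of \citet{rsv} replaces it by the density proportional to $L_q$. Thus
\begin{equation}\label{eq:prod}
p(\hat x)=\prod_{q=1}^d\frac{M_q(0)}{\int_\R M_q(t)\dd t},\qquad
\piL(\hat x)=\prod_{q=1}^d\frac{L_q(0)}{\int_\R L_q(t)\dd t},
\end{equation}
where the first product telescopes because $\int M_q=M_{q-1}(0)$ for $q\ge2$. The method presupposes that each $L_q$ is defined and integrable. Let $T_q$ be a random variable with density $L_q/\int L_q$.

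Throughout, $d$ is fixed, all bounds are uniform in large $n$, and $C$ is a positive constant that may change from line to line. We use the conditions of \citet{ktk} in the following form.
\begin{itemize}
\item[(A1)] On a fixed ball around $0$, $g$ has continuous and bounded derivatives up to order six.
\item[(A2)] The Hessian $g''(0)$ is positive definite, with determinant bounded away from zero.
\item[(A3)] For each $\delta>0$, $\inf_{\|x\|\ge\delta}g(x)$ is bounded away from zero, and $\int_{\|x\|\ge\delta}H(x)\dd x=O(n^{-2})\,I^{\mathrm L}$.
\end{itemize}
Like $I$, the re-normalising integrals must have negligible tails.
\begin{itemize}
\item[(A4)] For each $\eta>0$ and each $q$, $\Pr(|T_q|>\eta)=O(n^{-3/2})$.
\end{itemize}
\citet{rsv} do not state (A4) separately. It costs no generality, because their conclusion implies it. Section~3.2 shows that it cannot be omitted.

\begin{theorem}\label{th:main}
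Under (A1)--(A4),
\begin{equation}\label{eq:main}
p(\hat x)=\piL(\hat x)\{1+O(n^{-3/2})\},
\end{equation}
or equivalently $I=I^{\mathrm{iL}}\{1+O(n^{-3/2})\}$. If the probabilities in (A4) are $O(n^{-2})$, so is the relative error. Conversely, (A1)--(A3) and \eqref{eq:main} imply (A4).
\end{theorem}

\begin{proof}
In the first two steps we assume a global version of (A1) and (A2):
\begin{itemize}
\item[(G)] On all of $\R^d$, the derivatives of $g$ of orders two to six are continuous and bounded, and the eigenvalues of $g''$ are at least a constant $\lambda>0$.
\end{itemize}
The third step removes this assumption. Fix $q$ and omit it from the notation.

\medskip\noindent
\emph{Step 1: the ratio $R=M/L$ is nearly constant.}
For $t,\epsilon\in\R$, define
\[
J(t,\epsilon)=\int_{\R^k}e^{-\Phi(t,\epsilon,u)}\dd u,\qquad
\Phi(t,\epsilon,u)=\int_0^1(1-s)\,u^{\sf T}f_{zz}(t,z_t+s\epsilon u)\,u\dd s,
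\]
with $J=1$ if $k=0$. Here $\epsilon$ varies freely, while $n$ and $f$ are held fixed. Since $f_z(t,z_t)=0$, Taylor's formula reads $f(t,z_t+\epsilon u)=\phi(t)+\epsilon^2\Phi(t,\epsilon,u)$. Substituting $z=z_t+n^{-1/2}u$ in $M$, and evaluating the Gaussian integral $J(t,0)$, we obtain
\begin{equation}\label{eq:ML}
M(t)=n^{-k/2}e^{-n\phi(t)}J(t,n^{-1/2}),\qquad
L(t)=n^{-k/2}e^{-n\phi(t)}J(t,0).
\end{equation}

The implicit function theorem gives $\mathrm dz_t/\mathrm dt=-f_{zz}^{-1}f_{zt}$, so by (G) the derivatives of $z_t$ of orders one to four are bounded. Hence the derivatives of $\Phi$ in $(t,\epsilon)$ up to order four are continuous and bounded by $C(1+\|u\|)^6$. Also $\lambda\|u\|^2/2\le\Phi\le C\|u\|^2$. Therefore $1/C\le J\le C$, and differentiation under the integral sign shows that $J$ has continuous and bounded derivatives up to order four. The same is then true of
\[
\rho(t,\epsilon)=J(t,\epsilon)/J(t,0)-1 .
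\]

The substitution $u\mapsto-u$ shows that $J$ is even in $\epsilon$. So $\rho$, $\partial_t\rho$ and $\partial_t^2\rho$ are even in $\epsilon$ and vanish at $\epsilon=0$. An even function that vanishes at zero and has a bounded second derivative is $O(\epsilon^2)$. As $R(t)=1+\rho(t,n^{-1/2})$ by \eqref{eq:ML}, we get
\begin{equation}\label{eq:flat}
|R(t)-1|+|R'(t)|+|R''(t)|\le C/n\qquad(t\in\R).
\end{equation}

\medskip\noindent
\emph{Step 2: re-normalisation averages $R$.}
Corresponding factors in \eqref{eq:prod} have quotient
\begin{equation}\label{eq:quot}
\frac{L(0)/\int L}{M(0)/\int M}=\frac{\E R(T)}{R(0)} .
\end{equation}
By (G), $\lambda t^2/2\le\phi(t)\le f(t,0)\le Ct^2$. By \eqref{eq:ML}, the density of $T$ is thus at most $Cn^{1/2}e^{-\lambda nt^2/2}$, and so
\begin{equation}\label{eq:mom}
\E|T|^j=O(n^{-j/2})\qquad(j=1,2,4).
\end{equation}
Hence $|\E R(T)-R(0)|\le Cn^{-1}\E|T|=O(n^{-3/2})$. This already proves \eqref{eq:main} under (G).

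For the sharper rate, note that $\int L'=0$. By \eqref{eq:ML}, this says that
\[
n\,\E\phi'(T)=\E\,\partial_t\log J(T,0)=O(1).
\]
Now $\phi'(t)=f_t(t,z_t)$ vanishes at zero and has a bounded second derivative, so $\phi'(t)=\phi''(0)t+O(t^2)$, with $\phi''(0)\ge\lambda$. It follows that $\E T=O(n^{-1})$, and \eqref{eq:flat} gives
\[
\E R(T)-R(0)=R'(0)\,\E T+O(n^{-1}\E T^2)=O(n^{-2}).
\]
Multiplying \eqref{eq:quot} over $q$, we obtain $p(\hat x)=\piL(\hat x)\{1+O(n^{-2})\}$ under (G).

\medskip\noindent
\emph{Step 3: only a neighbourhood of the mode matters.}
Assume now only (A1)--(A3). The eigenvalues of $g''(0)$ then lie in a fixed interval $[2\lambda,C]$ with $\lambda>0$. Let $Q(x)=x^{\sf T}g''(0)x/2$. Take a smooth function $\chi$ equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$, and put
\[
\tilde g(x)=Q(x)+\chi(x/\delta)\{g(x)-Q(x)\}.
\]
For $j=0,1,2$ and $\|x\|\le2\delta$, the $j$th derivatives of $g-Q$ are $O(\delta^{3-j})$ and those of $\chi(x/\delta)$ are $O(\delta^{-j})$. Hence $\tilde g''=g''(0)+O(\delta)$ everywhere. So for a small fixed $\delta$, the function $\tilde g$ satisfies (G) and equals $g$ on $\|x\|\le\delta$. A tilde will mark quantities computed from $\tilde g$.

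By (A3) and the bound $\tilde g(x)\ge\lambda\|x\|^2/2$, the region $\|x\|\ge\delta$ contributes $O(n^{-2-d/2})$ to both $I$ and $\tilde I$. As $\tilde I\ge n^{-d/2}/C$, we have $I=\tilde I\{1+O(n^{-2})\}$.

Next, fix a small $\eta>0$ and let $|t|\le\eta$. Then $f(t,z_t)\le f(t,0)\le C\eta^2$, so (A3) forces $\|(t,z_t)\|<\delta$. Thus $z_t$ is a stationary point of the strictly convex function $\tilde f(t,\cdot)$, hence its minimum, and $L_q(t)=\tilde L_q(t)$. Moreover, $\Pr(|\tilde T_q|>\eta)=O(n^{-2})$ by \eqref{eq:mom} with $j=4$. Therefore $\int\tilde L_q=\{1+O(n^{-2})\}\int_{-\eta}^{\eta}L_q$.

Since $p(\hat x)=1/I$, Step~2 applied to $\tilde g$ now gives
\begin{equation}\label{eq:local}
p(\hat x)=\{1+O(n^{-2})\}\prod_{q=1}^d\frac{L_q(0)}{\int_{-\eta}^{\eta}L_q(t)\dd t},
\end{equation}
that is,
\begin{equation}\label{eq:final}
\frac{\piL(\hat x)}{p(\hat x)}=\{1+O(n^{-2})\}\prod_{q=1}^d\Pr(|T_q|\le\eta).
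\end{equation}
The last product lies between $1-d\tau$ and $1-\tau$, where $\tau=\max_q\Pr(|T_q|>\eta)$. As \eqref{eq:final} holds for every sufficiently small fixed $\eta$, all three assertions follow.
\end{proof}

\paragraph{Remark 1}
Formula \eqref{eq:local} uses only (A1)--(A3). So if the numerical integrations are carried out over a small fixed interval around the mode, the relative error is $O(n^{-2})$ with no further condition.

\paragraph{Remark 2}
The proof gives $\int L_q\ge n^{-(k+1)/2}/C$, so checking (A4) only requires an upper bound on the tails of $L_q$. Here are two cases in which it holds with $O(n^{-2})$.

First, suppose that the Laplace error is uniform over the whole range of re-normalisation, as in the argument of \citet{rsv}, and that the tail bound of (A3) holds for each of the integrals $\int M_q$. Then $L_q\le CM_q$, and $\int_{|t|>\eta}L_q=O(n^{-2-(k+1)/2})$.

Second, suppose that $g$ does not depend on $n$ and that the method is defined for one value $n_0$. By (A3), $\phi(t)\ge\kappa>0$ for $|t|>\eta$. There $e^{-n\phi}\le e^{-(n-n_0)\kappa}e^{-n_0\phi}$, so the tails are exponentially small.

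\paragraph{Remark 3}
The first half of (A3) serves only to keep $z_t$ near the mode when $t$ is small. It follows from (A1) and (A2) if $h$ is convex. It can also be dropped if $z_t$ is taken to be the branch of local minima through the mode. Finally, \eqref{eq:main} does not use the bound on $R''$, so five derivatives in (A1) suffice for it.

\section{Examples}

In both examples $d=2$ and $x=(t,z)$.

\subsection{An error of exact order $n^{-2}$}

Let $g(t,z)=(t^2+z^2)/2+t^2z^4$, which satisfies (A1)--(A3). Here $z_t=0$ and $g_{zz}(t,0)=1$. So $T_1$ and $T_2$ are $N(0,1/n)$, their tails are exponentially small, and $I^{\mathrm{iL}}=2\pi/n$. With $Z_1$ and $Z_2$ independent and standard normal,
\[
I/I^{\mathrm{iL}}=\E\exp(-n^{-2}Z_1^2Z_2^4)=1-3n^{-2}+O(n^{-4}).
\]
The order $n^{-2}$ in Theorem~\ref{th:main} therefore cannot be improved.

\subsection{A log-concave integrand for which (A4) fails}

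Conditions (A1)--(A3) do not control the determinant in $L_q$ far from the mode. Let
\[
g(t,z)=5t^2+z^4+a(t)\sin^2z,\qquad a(t)=e^{-t^4}+e^{-n^4}.
\]
Conditions (A1) and (A2) are clear, and (A3) holds because $g\ge5t^2+z^4$. The function is also strictly convex. Indeed, the bounds $a\le2$, $a''\ge-6$, $(a')^2\le7a$ and $\cos2z\ge1-2z^2$ give
\[
g_{tt}\ge4,\qquad g_{zz}=12z^2+2a\cos 2z\ge2a,\qquad g_{tz}^2\le7a .
\]

Again $z_t=0$, so $L_1(t)=[\pi/\{na(t)\}]^{1/2}e^{-5nt^2}$. Both $L_1$ and $L_2$ are integrable, and the method is defined for every $n$. The integral of $L_1$ over $[-1,1]$ is bounded, whereas
\[
\int_n^{n+1}L_1(t)\dd t\ge\Bigl(\frac{\pi}{2n}\Bigr)^{1/2}\exp\{n^4/2-5n(n+1)^2\}\longrightarrow\infty .
\]
Hence $\Pr(|T_1|\le1)\to0$, and \eqref{eq:final} gives $\piL(\hat x)/p(\hat x)\to0$. When re-normalisation is over the whole line, the regularity assumptions of \citet{rsv} must therefore be understood to include (A4).

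\section{Discussion}

Third-order accuracy is the product of two bounds, $R'=O(n^{-1})$ and $\E|T|=O(n^{-1/2})$. The first follows from the evenness of $J$, and the second from a Gaussian envelope. Uniformity needs no separate theorem, because the derivatives of $J$ are bounded everywhere. Since the earlier coordinates are fixed at the mode from the start, the multivariate marginal densities of the original proof and their normalising constants never appear.

Theorem~\ref{th:main} is deterministic, and applies along any data sequence for which its conditions hold. \citet[Sect.~3.1]{rsv} report an empirical log-log slope of $-1.51$ for the error in a simulation. A slope fitted over moderate sample sizes need not equal the limiting rate, and we have not repeated that experiment.

Like the original theorem, ours concerns exact conditional minima, exact scalar integration and fixed $d$. An extension to growing $d$ would require tracking the dimension in the bounds on $J$ and in the cut-off.

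\begin{thebibliography}{99}

\bibitem[Bilodeau et~al.(2022)]{bts}
Bilodeau, B., Tang, Y. and Stringer, A. (2022). On the tightness of the Laplace approximation for statistical inference. arXiv:2210.09442.

\bibitem[Chib(1995)]{chib}
Chib, S. (1995). Marginal likelihood from the Gibbs output. \emph{J. Amer. Statist. Assoc.} \textbf{90}, 1313--1321.

\bibitem[Davison and Reid(2021)]{dr}
Davison, A.~C. and Reid, N. (2021). The tangent exponential model. arXiv:2106.10496.

\bibitem[Etingof(2024)]{etingof}
Etingof, P. (2024). Mathematical ideas and notions of quantum field theory. arXiv:2409.03117.

\bibitem[Kass et~al.(1990)]{ktk}
Kass, R.~E., Tierney, L. and Kadane, J.~B. (1990). The validity of posterior expansions based on Laplace's method. In \emph{Bayesian and Likelihood Methods in Statistics and Econometrics}, Eds. S.~Geisser, J.~S. Hodges, S.~J. Press and A.~Zellner, 473--488. Amsterdam: North-Holland.

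\bibitem[Kass and Vos(1997)]{kv}
Kass, R.~E. and Vos, P.~W. (1997). \emph{Geometrical Foundations of Asymptotic Inference}. New York: Wiley.

\bibitem[Kirwin(2008)]{kirwin}
Kirwin, W.~D. (2008). Higher asymptotics of Laplace's approximation. arXiv:0810.1700.

\bibitem[Ruli et~al.(2016)]{rsv}
Ruli, E., Sartori, N. and Ventura, L. (2016). Improved Laplace approximation for marginal likelihoods. \emph{Electron. J. Statist.} \textbf{10}, 3986--4009. arXiv:1502.06440.

\bibitem[Tang and Reid(2021)]{tr}
Tang, Y. and Reid, N. (2021). Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.

\bibitem[Tierney and Kadane(1986)]{tk}
Tierney, L. and Kadane, J.~B. (1986). Accurate approximations for posterior moments and marginal densities. \emph{J. Amer. Statist. Assoc.} \textbf{81}, 82--86.

\end{thebibliography}

\end{document}
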